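\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Csp}{C_{\mathrm{sp}}}

\title{Why Must a Truncated Diffusion Sampler Retain So Many Directions?\\
A Short Proof of the Matching Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A truncated diffusion sampler generates the leading principal components of
the data and replaces the others by noise. Karimian, Mohades and Lederer
determined, up to constants, the error of truncation for Gaussian data and the
number of components needed under a power-law spectrum. Their lower bounds
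rest on a theorem of Devroye, Mehrabian and Reddad. We prove the matching
bounds from first principles, with better constants. The truncation error is
the total variation between a Gaussian law and a dilation of it. Repeating the
dilation $n$ times multiplies this distance by at most $n$, while for a
suitable $n$ the Hellinger affinity shows that the distance has reached $1/2$.
The same affinity gives the upper bound. A scalar recursion then replaces the
Girsanov analysis behind their end-to-end theorem, and halves the exponent in
its step count.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The cost of a diffusion sampler grows with the number of coordinates it has to
generate. When the covariance spectrum decays, one can generate only the first
$K$ principal components and use noise for the rest. \citet{kml}, cited below
as KML, asked how large $K$ must be if the output is to be within
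$\varepsilon$, in total variation, of the data smoothed at level $\eta$.

Their main result, Theorems~1 and~2 of their paper, answers this for Gaussian
data. The truncation error is comparable to the Euclidean norm of the
discarded Wiener gains, capped at one. For variances $\Csp i^{-\beta}$ in a
large enough ambient dimension, the right $K$ therefore has order
$(\Csp/(\eta^2\varepsilon))^{2/(2\beta-1)}$.

The difficulty lies in the lower bound. The Hellinger affinity of two Gaussians
is easy to compute, but when the gains are small it bounds the error from below
only by the \emph{square} of their norm. To obtain the norm itself, KML invoke
the theorem of \citet{dmr}. We show that the affinity is enough, provided that
it is applied to a pair of Gaussians lying further apart.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A short proof of the matching bounds.} We prove every part of
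Theorems~1 and~2 and Corollary~1 of KML, under the same numbers. The argument
uses one Gaussian integral and the triangle inequality, and it replaces their
constants $1/100$ and $3/2$ by $1/12$ and $8/7$.
\item \textbf{A direct proof of the step count.} Our
Theorem~\ref{thm:steps} implies their end-to-end Theorem~4. With the same
sampler and the same $K$, noise level and horizon, it needs
$\widetilde O(\varepsilon^{-2\beta/(2\beta-1)})$ steps in place of
$\widetilde O(\varepsilon^{-4\beta/(2\beta-1)})$.
\end{itemize}

\paragraph{Related work.}
The model, the form of the statements, the projection onto the discarded
coordinates and the estimates of power-law sums are due to KML. The Gaussian
comparison that we reprove is, up to constants, that of \citet{bu} and
\citet{dmr}. It can also be derived from recent bounds for product measures
\citep{kontorovich,akvz,smirnov}. Our contribution is its proof by repeated
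dilation. Appendix~\ref{app:related} compares the arguments and credits the
tools.

\paragraph{Organisation.}
Section~\ref{sec:setup} recalls the model. Sections~\ref{sec:sharp}
and~\ref{sec:steps} state the results and explain the arguments, and
Section~\ref{sec:conclusion} discusses their scope. Complete proofs are in
Appendices~\ref{app:sharp} and~\ref{app:steps}.

\section{Setup and Truncated Samplers}
\label{sec:setup}

\subsection{Data model}

The data law $q$ is a centered Gaussian on $\R^d$. We use its
principal-component coordinates throughout, so that
$q=\N(0,\diag(\sigma_1^2,\ldots,\sigma_d^2))$ with
$\sigma_1^2\ge\cdots\ge\sigma_d^2\ge0$. Theorem~\ref{thm:cost} allows any such
spectrum. The other results concern the power law
\begin{equation}\label{eq:power}
 \sigma_i^2=\Csp\,i^{-\beta},\qquad \Csp>0,\quad \beta>\tfrac12 .
\end{equation}

\subsection{Samplers and their target}

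Fix an integer $1\le K<d$ and a resolution $\eta>0$. Write $q_K$ for the
marginal of $q$ on the first $K$ coordinates. The target is
$q^\eta:=q*\N(0,\eta^2I_d)$.

\begin{definition}[Truncated samplers, after KML]
Each probability law $p$ on $\R^K$ defines a truncated sampler
\[
 \widetilde p^{\,\eta}:=\bigl(p*\N(0,\eta^2I_K)\bigr)\otimes\N(0,\eta^2I_{d-K}).
\]
Taking $p=q_K$ gives the ideal sampler $\widetilde q_K^{\,\eta}$. The
truncation error is $E_K:=\TV(\widetilde q_K^{\,\eta},q^\eta)$.
\end{definition}

Here $\TV(P,Q)=\sup_B|P(B)-Q(B)|$. This is a metric, and it does not increase
when the same map, deterministic or random, is applied to both laws. In
particular,
\begin{equation}\label{eq:split}
 \TV(\widetilde p^{\,\eta},q^\eta)
 \le\TV(\widetilde p^{\,\eta},\widetilde q_K^{\,\eta})+E_K
 \le\TV(p,q_K)+E_K .
\end{equation}

\section{Matching Bounds on Spectral Truncation}
\label{sec:sharp}

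The bounds involve the signal-to-noise ratios, the Wiener gains, and the capped
norm of the discarded gains:
\[
 x_i:=\frac{\sigma_i^2}{\eta^2},\qquad
 g_i:=\frac{x_i}{1+x_i},\qquad
 G_K:=\min\bigl\{1,\|(g_i)_{i>K}\|_2\bigr\}.
\]

\subsection{The truncation error}

\begin{theorem}[Truncation error]
\label{thm:cost}
For every centered Gaussian $q$, every $1\le K<d$ and every $\eta>0$:
\begin{enumerate}
\item[(a)] $\displaystyle\frac1{12}\,G_K\le E_K\le\frac87\,G_K$\quad and\quad
$\displaystyle E_K\le\Bigl(\frac18\sum_{i>K}\frac{x_i^2}{1+x_i}\Bigr)^{1/2}$;
\item[(b)] $\TV(\widetilde p^{\,\eta},q^\eta)\ge E_K$ for all laws $p$ on $\R^K$.
\end{enumerate}
\end{theorem}

Here is the idea of the lower bound. On the discarded coordinates the sampler
outputs pure noise, with law $P_0$. The target $P_1$ is obtained from $P_0$ by
stretching coordinate $i$ by $\sqrt{1+x_i}$. Stretching again and again gives
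laws $P_2,P_3,\ldots$, and every consecutive pair is at the same distance
$E_K$. Hence
\[
 \TV(P_0,P_n)\le nE_K .
\]
The affinity shows that the left side is at least $1/2$ once $n\ge5/G_K$, so
$E_K$ is at least of order $G_K$. Appendix~\ref{app:sharp} gives the proof.

\subsection{The number of directions}

Under \eqref{eq:power}, put $A:=\Csp/\eta^2$, so that $x_i=Ai^{-\beta}$. For
$\varepsilon>0$, define
\[
 k_\eta:=\lfloor A^{1/\beta}\rfloor,\qquad
 K_\varepsilon(\eta):=\biggl\lceil
 \Bigl(\frac{A}{\varepsilon\sqrt{2(2\beta-1)}}\Bigr)^{2/(2\beta-1)}\biggr\rceil,
 \qquad c_\beta:=\sqrt{\frac{2\beta+1}{2\beta-1}} .
\]

\begin{theorem}[Number of directions]
\label{thm:number}
Assume \eqref{eq:power}, and let $1\le K<d$ and $\eta,\varepsilon>0$.
\begin{enumerate}
\item[(a)] \emph{Sufficiency.} We have
$E_K\le A\,K^{-(2\beta-1)/2}/\sqrt{8(2\beta-1)}$. Hence $E_K\le\varepsilon/2$
if $K\ge K_\varepsilon(\eta)$.
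\item[(b)] \emph{Necessity.} Suppose that $\varepsilon<1/24$, that $2K\le d$,
and that $\TV(\widetilde p^{\,\eta},q^\eta)\le\varepsilon$ for some law $p$ on
$\R^K$. Then
\[
 K\ge k_\eta\qquad\text{and}\qquad
 K\ge\Bigl(\frac{A}{24\cdot2^\beta\,\varepsilon}\Bigr)^{2/(2\beta-1)} .
\]
\item[(c)] \emph{Position of the cut.} Suppose that $k_\eta\le K\le d/2$. Then
$x_{K+1}<1$ and
\[
 \tfrac1{12}\min\bigl\{1,\,2^{-\beta-1}x_{K+1}\sqrt K\bigr\}
 \le E_K\le
 \tfrac87\min\bigl\{1,\,c_\beta\,x_{K+1}\sqrt K\bigr\}.
\]
\end{enumerate}
\end{theorem}

KML state part (b) with $200$ in both places where we have $24$. If
$\varepsilon<1/24$ and $d\ge2K_\varepsilon(\eta)$, parts (a) and (b) show that
the least $K\ge1$ allowing accuracy $\varepsilon$ equals
$K_\varepsilon(\eta)$ up to a factor depending only on $\beta$. We also recover
their conclusion that the directions with $x_i\ge1$ do not suffice.

\begin{corollary}[Cutting at the noise level]
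\label{cor:noise}
Assume \eqref{eq:power} and $1\le K=k_\eta\le d/2$. For every law $p$ on $\R^K$,
\[
 \TV(\widetilde p^{\,\eta},q^\eta)\ge
 \tfrac1{12}\min\bigl\{1,\,2^{-\beta-1}\sqrt{k_\eta}\bigr\}.
\]
The right side equals $1/12$ when $k_\eta\ge4^{\beta+1}$.
\end{corollary}

\section{End-to-End Sampling Complexity}
\label{sec:steps}

The results above do not depend on how $p$ is produced. We now turn to the
diffusion sampler that KML use to produce it.

\subsection{The reverse sampler}

Given $\sigma,\lambda_0>0$, the forward process is
$\mathrm dU_t=-\Lambda U_t\,\mathrm dt+\sigma\sqrt{2\Lambda}\,\mathrm dB_t$
with $U_0\sim q_K$, where $\Lambda$ is diagonal with entries
$\lambda_i=\lambda_0\sigma_i^2/(\sigma_i^2+\sigma^2)$. Let $q_{K,t}$ be the
density of $U_t$. Fix a horizon $T$ and a number of steps $N$, and put $h=T/N$.
The sampler draws $u\sim\N(0,\sigma^2I_K)$. Then, for $j=N,\ldots,1$, it updates
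all coordinates by
\begin{equation}\label{eq:update}
 u_i\ \leftarrow\ e^{\lambda_ih}u_i
 +2\sigma^2(e^{\lambda_ih}-1)\,\partial_i\log q_{K,jh}(u)
 +\sigma\sqrt{e^{2\lambda_ih}-1}\;\xi_{j,i},
\end{equation}
with independent standard normal $\xi_{j,i}$. This is the exponential
integrator of KML with exact scores. Let $p$ be the law of its output.

\subsection{The number of steps}

\begin{theorem}[End-to-end guarantee]
\label{thm:steps}
Assume \eqref{eq:power} with $\beta>1$, and write
$\zeta(\beta)=\sum_{i\ge1}i^{-\beta}$. For $\eta>0$ and $\varepsilon\in(0,1)$,
choose
\[
 K=K_\varepsilon(\eta),\qquad \sigma^2=\Csp K^{-\beta},\qquad
 T=\frac2{\lambda_0}\log\frac{4\sqrt{\Csp\zeta(\beta)}}{\sigma\varepsilon},
\]
and suppose that $K<d$. Then $\TV(\widetilde p^{\,\eta},q^\eta)\le\varepsilon$
whenever
\[
 N\ge14\,(\lambda_0T)^2\sqrt K/\varepsilon .
\]
Thus $\widetilde O(\varepsilon^{-2\beta/(2\beta-1)})$ steps suffice, where
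$\widetilde O$ omits logarithms and constants depending on $\Csp,\beta,\eta$.
\end{theorem}

Theorem~4 of KML requires, among other conditions,
$N\ge c\,(\lambda_0T)^2K/\varepsilon^2$ for an absolute constant $c$. Since
$\sqrt K/\varepsilon\ge1$, it follows from Theorem~\ref{thm:steps} with $c=14$.
The proof, in Appendix~\ref{app:steps}, uses that the score is linear. Each
coordinate stays Gaussian, and one step increases the relative error of its
variance by at most $6(\lambda_0h)^2$.

\section{Discussion and Conclusion}
\label{sec:conclusion}

For nearby laws, the affinity in general determines total variation only up to
a square. Centered Gaussians are special because a small difference between two
of them can be repeated by a linear map until it is large, and at that scale the
square costs only a constant. This is why one computation gives both sides of
the matching bounds.

\paragraph{Scope and limitations.}
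Like the results they reprove, our theorems concern Gaussian data in a known
basis, and the step count assumes exact scores. KML also give upper bounds for
non-Gaussian data, learned scores, estimated bases and mixtures, in their
Theorem~3 and Section~5. We neither use nor reprove those. We do not claim that
our constants or our step count are optimal.

\appendix

\section{Comparison with Earlier Proofs}
\label{app:related}

\subsection{Lower bounds on total variation}

\citet{bu} proved the Gaussian comparison for small perturbations of the
covariance, and \citet{dmr} proved it in general. The latter proof expands the
likelihood ratio around a quadratic form. It bounds the first absolute moment of
that form through its second and fourth moments, and uses an exponential moment
for the remainder. The expansion is useful only for small perturbations, so the
proof ends with three cases, a numerical one-dimensional lemma and a choice of a
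subset of coordinates.

A second route goes through general product measures. \citet{kontorovich} bounds
their distance from below by a constant times the capped Euclidean norm of the
marginal distances. He reduces to Bernoulli laws, symmetrises, and applies a
Khintchine-type inequality. \citet{akvz} obtain a two-sided formula from a
linearisation, the Marcinkiewicz--Zygmund inequality and a remainder estimate,
using the affinity for distant laws. \citet{smirnov} treats Bernoulli products
by symmetrisation and a Taylor expansion of a characteristic function. Combined
with a one-dimensional Gaussian estimate, each of these yields the lower bound
of Theorem~\ref{thm:cost} with some constant. They also apply to laws that have
no dilation structure, which our argument does not.

Lemma~\ref{lem:gauss} needs no expansion of the likelihood ratio, moment
comparison, symmetrisation or test function. Its ingredients are classical. The
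inequalities \eqref{eq:lecam} are Le~Cam's \citep{lecam}. KML already use the
first of them in their Lemma~1, which corresponds to taking $n=1$ below and
gives the quadratic bound. The step $\TV(P_0,P_n)\le n\TV(P_0,P_1)$ is the
familiar inequality $\omega(nh)\le n\omega(h)$ for a modulus of continuity, with
dilations in place of translations. We have not seen the two combined to prove
the Gaussian comparison.

\subsection{Diffusion samplers on Gaussian data}

KML deduce their step count from a general convergence theorem, proved with
Girsanov's theorem and score-perturbation lemmas based on the Brascamp--Lieb
inequality. Following the variances of a sampler on Gaussian data is an
established alternative \citep{pierret,hurault}. In particular, \citet{perbost}
obtain in this way a step count of order $\sqrt d/\varepsilon$, up to
logarithms, in Wasserstein distance for a different scheme.
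Lemma~\ref{lem:variance} applies the method to the sampler \eqref{eq:update}.

\section{Proofs for Section~\ref{sec:sharp}}
\label{app:sharp}

\subsection{Gaussian comparison by repeated dilation}

Two laws with densities $f_0,f_1$ have affinity $\rho=\int\sqrt{f_0f_1}$, and
their distance satisfies
\begin{equation}\label{eq:lecam}
 1-\rho\le\TV\le\sqrt{1-\rho^2}.
\end{equation}
Indeed, $1-\TV=\int\min\{f_0,f_1\}\le\rho$, and by Cauchy--Schwarz
\[
 2\,\TV=\int\bigl|\sqrt{f_0}-\sqrt{f_1}\bigr|\bigl(\sqrt{f_0}+\sqrt{f_1}\bigr)
 \le\sqrt{(2-2\rho)(2+2\rho)} .
\]

\begin{lemma}[Gaussian comparison]
\label{lem:gauss}
For $\ell\in\R^m$ and $n=0,1,2,\ldots$, let
$P_n:=\N\bigl(0,\diag(e^{n\ell_1},\ldots,e^{n\ell_m})\bigr)$. Then
\[
 \tfrac1{12}\min\{1,\|\ell\|_2\}\le\TV(P_0,P_1)\le\|\ell\|_2/\sqrt8 .
\]
\end{lemma}

\begin{proof}
We may assume that $r:=\|\ell\|_2>0$. The affinity of $\N(0,1)$ and $\N(0,e^s)$
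is
\[
 \frac{e^{-s/4}}{\sqrt{2\pi}}\int_\R e^{-(1+e^{-s})y^2/4}\,\mathrm dy
 =\cosh(s/2)^{-1/2}.
\]
So the affinity $\rho_n$ of $P_0$ and $P_n$ satisfies
$\rho_n^{-2}=\prod_i\cosh(n\ell_i/2)$. Since $1+u^2/2\le\cosh u\le e^{u^2/2}$,
\begin{equation}\label{eq:affinity}
 1+n^2r^2/8\le\rho_n^{-2}\le e^{n^2r^2/8}.
\end{equation}

\emph{Upper bound.} By \eqref{eq:lecam} and \eqref{eq:affinity} with $n=1$,
$\TV(P_0,P_1)^2\le1-e^{-r^2/8}\le r^2/8$.

\emph{Lower bound.} Take $n=\lceil5/r\rceil$, so that $\rho_n\le1/2$ by
\eqref{eq:affinity}. The dilation $y\mapsto(e^{k\ell_i/2}y_i)_i$ sends $P_0$ to
$P_k$ and $P_1$ to $P_{k+1}$. Therefore
\[
 \tfrac12\le1-\rho_n\le\TV(P_0,P_n)\le\sum_{k=0}^{n-1}\TV(P_k,P_{k+1})
 \le n\,\TV(P_0,P_1).
\]
Finally, $n\le5/r+1\le6/\min\{1,r\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}

Use Lemma~\ref{lem:gauss} with $\ell_i=\log(1+x_i)$ for $i>K$. The discarded
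coordinates, divided by $\eta$, have law $P_0$ under any
$\widetilde p^{\,\eta}$ and law $P_1$ under $q^\eta$. Hence
$\TV(\widetilde p^{\,\eta},q^\eta)\ge\TV(P_0,P_1)$. Equality holds for $p=q_K$,
because both full laws are then obtained from their discarded coordinates by
adjoining the same independent factor. Thus $E_K=\TV(P_0,P_1)$, and (b) follows.

For (a), note that
\[
 g_i=1-e^{-\ell_i}\le\ell_i\le2\sinh(\ell_i/2)=\frac{x_i}{\sqrt{1+x_i}} .
\]
The lemma now gives $E_K\ge G_K/12$ and
$E_K^2\le\frac18\sum_{i>K}x_i^2/(1+x_i)$. The bound $E_K\le\frac87G_K$ is trivial
if $G_K\ge7/8$. Otherwise each discarded gain is below $7/8$, so
$x_i^2/(1+x_i)=g_i^2/(1-g_i)\le8g_i^2$ and $E_K\le G_K$. \qed

\subsection{Proofs of Theorem~\ref{thm:number} and Corollary~\ref{cor:noise}}

As in KML, we bound a tail from above by an integral and from below by its first
$K$ terms. For $1\le k\le d$,
\begin{equation}\label{eq:tail}
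 \sum_{i>k}x_i^2\le A^2\int_k^\infty t^{-2\beta}\,\mathrm dt
 =\frac{k\,x_k^2}{2\beta-1}.
\end{equation}
By the definition of $k_\eta$, the conditions $K\ge k_\eta$, $x_{K+1}<1$ and
$g_{K+1}<1/2$ are equivalent. If they hold and $2K\le d$, then each of
$g_{K+1},\ldots,g_{2K}$ is at least $x_{2K}/2=2^{-\beta-1}x_K$, so
\begin{equation}\label{eq:block}
 \|(g_i)_{i>K}\|_2\ge2^{-\beta-1}x_K\sqrt K=2^{-\beta-1}A\,K^{-(2\beta-1)/2}.
\end{equation}

\emph{Part (a).} Theorem~\ref{thm:cost}(a) and \eqref{eq:tail} give
$E_K^2\le A^2K^{1-2\beta}/(8(2\beta-1))$. This is at most $\varepsilon^2/4$ when
$K\ge K_\varepsilon(\eta)$.

\emph{Part (b).} Theorem~\ref{thm:cost} gives $G_K\le12\varepsilon<1/2$, so
$g_{K+1}\le\|(g_i)_{i>K}\|_2\le12\varepsilon<1/2$. Hence $K\ge k_\eta$, and
\eqref{eq:block} gives $2^{-\beta-1}AK^{-(2\beta-1)/2}\le12\varepsilon$. Solving
for $K$ gives the second bound.

\emph{Part (c).} Apply Theorem~\ref{thm:cost}(a). For the lower bound, use
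\eqref{eq:block} and $x_K\ge x_{K+1}$. For the upper bound, use $g_i\le x_i$ and
\eqref{eq:tail} with $k=K+1$:
\[
 \sum_{i>K}g_i^2\le x_{K+1}^2\Bigl(1+\frac{K+1}{2\beta-1}\Bigr)
 \le c_\beta^2\,K\,x_{K+1}^2 .
\]

\emph{The corollary.} If $K=k_\eta$, then $x_K\ge1$. Combine \eqref{eq:block}
with both parts of Theorem~\ref{thm:cost}. \qed

\section{Proofs for Section~\ref{sec:steps}}
\label{app:steps}

\subsection{The variance recursion}

\begin{lemma}[Output of the sampler]
\label{lem:variance}
If $\sigma^2\le\sigma_K^2$ and $N\ge\lambda_0T$, then
$p=\N\bigl(0,\diag(\sigma_i^2(1+\delta_i))_{i\le K}\bigr)$ with
\[
 |\delta_i|\le\frac{\sigma_i^2}{\sigma^2}\,e^{-\lambda_0T}+\frac{6(\lambda_0T)^2}{N}.
\]
\end{lemma}

\begin{proof}
Fix $i\le K$ and measure variances in units of $\sigma^2$. The hypotheses give
$\lambda_0/2\le\lambda_i\le\lambda_0$ and $a:=e^{\lambda_ih}\in(1,e]$. The
forward process has independent centered Gaussian coordinates. At time $jh$ the
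$i$-th has variance
\[
 v_j=1+(\sigma_i^2/\sigma^2-1)\,a^{-2j}\ge1,
\]
and its score is $-u_i/(\sigma^2v_j)$. Step $j$ of \eqref{eq:update} therefore
multiplies $u_i$ by $\alpha_j:=a-2(a-1)/v_j$ and adds independent noise of
variance $a^2-1$. So the coordinates of the sampler are also independent centered
Gaussians, and the variance of the $i$-th obeys
\[
 w_N=1,\qquad w_{j-1}=\alpha_j^2w_j+a^2-1 .
\]
Expanding $\alpha_j^2$ and using $v_{j-1}=a^2v_j-(a^2-1)$ shows that $v_j$ nearly
obeys the same recursion:
\[
 v_{j-1}+b_j=\alpha_j^2v_j+a^2-1,\qquad b_j:=(a-1)^2\Bigl(\frac4{v_j}-2\Bigr).
\]
Since $v_j\ge1$ and $a\le3$, we have $|b_j|\le2(a-1)^2\le a^2-1$. In particular
$\alpha_j^2v_j\le v_{j-1}$. Subtracting the two recursions and dividing by
$v_{j-1}\ge1$ gives
\[
 \Bigl|\frac{w_{j-1}}{v_{j-1}}-1\Bigr|
 =\Bigl|\frac{\alpha_j^2v_j}{v_{j-1}}\Bigl(\frac{w_j}{v_j}-1\Bigr)
   +\frac{b_j}{v_{j-1}}\Bigr|
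 \le\Bigl|\frac{w_j}{v_j}-1\Bigr|+2(a-1)^2 .
\]
The initial error is $1-1/v_N\le v_N-1\le(\sigma_i^2/\sigma^2)e^{-\lambda_0T}$.
By convexity $a-1\le(e-1)\lambda_0h$, so each step adds at most
$6(\lambda_0T/N)^2$. Summing over the $N$ steps bounds $\delta_i=w_0/v_0-1$ as
claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:steps}}

We have $\sigma^2=\sigma_K^2$ and $\lambda_0T\ge2\log4>1$, so $N\ge\lambda_0T$ and
Lemma~\ref{lem:variance} applies. Using $\sum_i\sigma_i^2\le\Csp\zeta(\beta)$ and
the choices of $T$ and $N$,
\[
 \|\delta\|_2
 \le\frac{\Csp\zeta(\beta)}{\sigma^2}\,e^{-\lambda_0T}
   +\frac{6(\lambda_0T)^2\sqrt K}{N}
 \le\frac{\varepsilon^2}{16}+\frac{3\varepsilon}7<\frac\varepsilon2 .
\]
In particular $|\delta_i|<1/2$, so $\ell_i:=\log(1+\delta_i)$ satisfies
$|\ell_i|\le2|\delta_i|$. After dividing coordinate $i$ by $\sigma_i$,
Lemma~\ref{lem:gauss} gives $\TV(p,q_K)\le2\|\delta\|_2/\sqrt8\le\varepsilon/2$.
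Theorem~\ref{thm:number}(a) gives $E_K\le\varepsilon/2$, and \eqref{eq:split}
bounds the total error by $\varepsilon$.

As $\varepsilon\to0$, we have $K=O(\varepsilon^{-2/(2\beta-1)})$ and
$\lambda_0T=O(\log(1/\varepsilon))$. The required $N$ is therefore
$O\bigl(\varepsilon^{-2\beta/(2\beta-1)}\log^2(1/\varepsilon)\bigr)$. \qed

\end{document}
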